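# TIGHT CONDITIONAL LOWER BOUNDS FOR NONCONVEX OPTIMIZATION: BOUND CONSTRAINTS AND TRACTABLE SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Gould, Loh, and Robinson [*SIAM J. Optim.*, 25 (2015), pp. 1885–1911] adds a second-derivative accelerator step to a convex predictor step and keeps every subproblem tractable. Under bound constraints, the predictor alone brings the KKT residual below $\epsilon$ in $O(\epsilon^{-2})$ iterations. We ask whether any method with tractable subproblems has a better exponent. For every $\delta>0$, we reduce the problem of following a verifiable computation for $T$ steps to that of finding an $\epsilon$-KKT point of a normalized quadratic program on the unit cube. Here $\epsilon^{-2}$ is at most $T^{1+\delta}$ times a polynomial in the size of the computation's description. The reduction is unconditional. Assume that such computations cannot be followed in time $T^\theta$ with $\theta<1$, up to polynomial factors. Then no algorithm with polynomial dependence on the input length improves the exponent $2$. Under the same assumption, the exponent $1$ of interior-point methods for the complementarity gap of quadratic programs is optimal. So is the exponent $3/2$ of cubic regularization for unconstrained problems with Lipschitz Hessians, even when the objective is given by a formula.

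**Key words.** sequential quadratic programming, nonconvex quadratic programming, KKT point, worst-case complexity, fine-grained reduction

**AMS subject classifications.** 65K05, 68Q17, 90C20, 90C26, 90C60

## 1. Introduction.

This paper concerns the cost of computing an approximate KKT point of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ q(x):=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad x\in[0,1]^n, \tag{1.1}$$

where the data are rational, $H$ is symmetric and possibly indefinite, $\|H\|_\infty\le1$, and $\|c\|_\infty\le1$. Any general method for inequality constrained optimization must handle this problem, so a lower bound for (1.1) applies to all such methods.

Modern sequential quadratic programming (SQP) methods try to exploit exact second derivatives without solving indefinite quadratic programs. The methods in [12, 13, 17] compute a predictor step from a convex subproblem and improve it by solving an equality constrained subproblem. Gould, Loh, and Robinson [12] prove that this accelerator step gives fast local convergence. They also observe that it often helps far from a solution, but regard that benefit as unprovable [12, section 2.1].

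Complexity theory suggests what a proof might look like. On (1.1), the predictor with an identity Hessian approximation is the projected gradient step, which needs $O(n\epsilon^{-2})$ iterations to reduce the KKT residual to $\epsilon$. Without constraints, a Lipschitz Hessian lowers the exponent from $2$ to $3/2$ at the price of one tractable subproblem per iteration [20]. With bounds, the exponent $3/2$ has been obtained in two ways. One counts function evaluations and allows nonconvex constrained subproblems [3]. The other keeps the subproblems tractable and relaxes or rescales the complementarity conditions [14, 21, 23]. One would like to have tractable subproblems, the usual KKT residual, and an exponent below $2$ all at once.

We show that this is impossible under one computational assumption. A *verifiable line* is a computation of $T$ steps whose intermediate states can be checked by a small circuit. The assumption is that there is no general way to reach the end of such a line with a polynomial saving in $T$. We build a quadratic program that follows a verifiable line (section 2) and show that its approximate KKT points solve the line problem (section 3). The required accuracy satisfies $\epsilon^{-2}\le T^{1+\delta}$, up to a polynomial in the size of the circuits. Under the assumption, we deduce that none of the following exponents can be lowered by an algorithm whose running time depends polynomially on the input length (section 4).

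| Problem | Termination test | Exponent of $1/\epsilon$ | Attained by |
|---|---|---|---|
| (1.1) | KKT residual at most $\epsilon$ | $2$ | the predictor alone |
| (1.1) | complementarity gap at most $\epsilon$ | $1$ | an interior-point method [24] |
| unconstrained, Lipschitz Hessian | gradient norm at most $\epsilon$ | $3/2$ | cubic regularization [20] |

The algorithms are otherwise unrestricted. They may be randomized, read all of the data, and solve any linear, convex quadratic, or trust-region subproblems.

The closest earlier work is that of Fearnley, Goldberg, Hollender, and Savani [10]. Building on [9, 16], they proved that computing a KKT point of (1.1) is complete for the class CLS. This excludes running times polynomial in $\log(1/\epsilon)$ unless CLS is easy. Their circuit simulation uses weights that decay exponentially with depth, and it does not determine the exponent of $1/\epsilon$. Later work treats polynomially bounded coefficients [7] and tractable special cases [25]. To our knowledge, no tight exponent was known for (1.1). Our assumption is stronger than that of [10], and we do not reprove their completeness theorem.

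The oracle bounds of Carmon, Duchi, Hinder, and Sidford [5] are tight and unconditional. However, their dimension grows polynomially with $1/\epsilon$, so they do not exclude bounds such as $n^{10}\epsilon^{-1}$. For oracle bounds in two dimensions, see [15]. No such argument applies to second-order methods on (1.1), since one evaluation of the derivatives reveals the whole problem.

Our construction uses several known ideas. Verifiable lines come from [1, 4], and we use a total version in the spirit of [6, 11]. Storing checkpoints at geometrically spaced times goes back to Bennett [2], and related schemes appear in [4, 8, 16]. Hiding a combinatorial object as a descent ray of a quadratic form is in the tradition of [18, 19]. We also use the forward–backward envelope [22]. The new ingredient is a way of combining these ideas that loses only an absolute constant per level of checkpoints and creates no spurious KKT points.

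**1.1. Notation and preliminaries.** Unless a subscript indicates otherwise, $\|\cdot\|$ is the infinity norm or its induced matrix norm. We write $[t]^+:=\max\{t,0\}$, componentwise for vectors. For a quadratic $q$ on a box, $g:=\nabla q$ is the gradient, $\Pi$ is the projection onto the box, and

$$\rho(x):=x-\Pi\big(x-g(x)\big)$$

is the residual. A feasible $x$ is an *$\epsilon$-KKT point* if $\|\rho(x)\|\le\epsilon$. For every $x\in\mathbb R^n$,

$$\Pi\big(x-g(x)\big)\ \text{ is a KKT point of }\ q(\cdot)+e^T(\cdot),\quad\text{where } e:=(H-I)\rho(x). \tag{1.2}$$

Indeed, this point is $x-\rho(x)$, and the perturbed gradient there is $g(x)-\rho(x)$.

Two other termination tests for (1.1) use multipliers $y^L$ and $y^U$. The test in [12, (5.4)] is

$$\|g(x)-y^L+y^U\|\le\epsilon,\qquad \|\min\{x,y^L\}\|\le\epsilon,\qquad\|\min\{1-x,y^U\}\|\le\epsilon. \tag{1.3}$$

Interior-point methods measure complementarity by products. We call a feasible $x$ an *$(\epsilon,\mu)$-KKT point* if some $y^L,y^U\ge0$ satisfy

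$$\|g(x)-y^L+y^U\|\le\epsilon,\qquad x_iy_i^L\le\mu,\qquad(1-x_i)y_i^U\le\mu\quad\text{for all } i.$$

Both tests control the residual.

**LEMMA 1.1.** *For problem (1.1), condition (1.3) implies $\|\rho(\Pi(x))\|\le4\epsilon$. Every $(\epsilon,\mu)$-KKT point satisfies $\|\rho(x)\|\le\epsilon+\sqrt\mu$.*

*Proof.* We have $\rho_i=\max\{x_i-1,\min\{g_i,x_i\}\}$, so $\rho$ is $1$-Lipschitz. By symmetry, it suffices to bound $\rho_i$ from above. Under (1.3), we have $x_i-1\le\epsilon$ and $y_i^U\ge-\epsilon$, and either $x_i\le\epsilon$ or $y_i^L\le\epsilon$. Hence $\rho_i(x)\le3\epsilon$. Projection moves $x$ by at most $\epsilon$, which gives the first claim. For the second, $\min\{g_i,x_i\}\le\epsilon+\min\{y_i^L,x_i\}\le\epsilon+\sqrt\mu$. ∎

The following upper bounds are known, the second in essence from Ye [24]. We include proofs, in exact arithmetic, so that they match our termination tests.

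**LEMMA 1.2.** *For problem (1.1) and $\epsilon,\mu\in(0,1)$,*

(i) *$O(n\epsilon^{-2})$ projected gradient steps give an $\epsilon$-KKT point and a $(2\epsilon,0)$-KKT point;*

(ii) *$O(n\mu^{-1})$ trust-region subproblems give a $(0,\mu)$-KKT point.*

*Proof.* The objective varies by at most $2n$ on the cube, and the step $-\rho(x)$ reduces it by at least $\frac12\|\rho(x)\|_2^2$. With (1.2), this proves (i).

For (ii), put $\bar\mu:=\mu/3$ and $\psi(x):=q(x)-\bar\mu\sum_i\log(x_i(1-x_i))$. Start at the center of the cube, where $\psi$ is within $2n$ of its infimum. At $x$, let $\Delta:=\operatorname{diag}(\min\{x_i,1-x_i\})$, and let $d$ minimize

$$\nabla\psi(x)^T\Delta d+\tfrac12d^T\Delta H\Delta d\quad\text{subject to}\quad\|d\|_2\le\tfrac15 .$$

For some $\lambda\ge0$ we have $(\Delta H\Delta+\lambda I)d=-\Delta\nabla\psi(x)$ and $\Delta H\Delta+\lambda I\succeq0$, so the optimal value is at most $-\frac12\lambda\|d\|_2^2$. The logarithms contribute an error of at most $2\bar\mu\|d\|_2^2$. If $\lambda>5\bar\mu$, then $\|d\|_2=\frac15$, and the step $\Delta d$ reduces $\psi$ by at least $\bar\mu/50$. Otherwise,

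$$g_i(x+\Delta d)=\frac{\bar\mu}{x_i}-\frac{\bar\mu}{1-x_i}-\frac{\lambda d_i}{\Delta_{ii}}\qquad\text{with } |\lambda d_i|\le\bar\mu .$$

Absorbing the last term into the multiplier of the nearer bound shows that $x+\Delta d$ is a $(0,\mu)$-KKT point. ∎

## 2. A quadratic program that follows a verifiable line.

We define the line problem in section 2.1 and outline the construction in section 2.2. Section 2.3 puts the line into a combinatorial normal form, and section 2.4 states the quadratic program.

**2.1. The verifiable line problem.** A line is described by one circuit that advances the state and another that checks it.

**DEFINITION 2.1** (verifiable line). *An instance consists of an integer $T\ge1$, Boolean circuits*

$$S:\{0,\dots,T\}\times\{0,1\}^k\to\{0,1\}^k,\qquad V:\{0,\dots,T\}\times\{0,1\}^k\to\{0,1\},$$

*and a string $v_0$ with $V(0,v_0)=1$. Its size $s$ is the length of its encoding, with $T$ in binary. A solution is one of the following:*

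(a) *a string $v$ with $V(T,v)=1$;*

(b) *a pair $(t,v)$ with $t<T$, $V(t,v)=1$, and $V(t+1,S(t,v))=0$;*

(c) *a time $t$ and strings $v\ne v'$ with $V(t,v)=V(t,v')=1$.*

*The instance is* clean *if it has no solution of type* (b) *or* (c).

Iterating $S$ from $v_0$ finds a solution in at most $T$ steps. Our lower bounds assume that the exponent of $T$ cannot be improved.

*Assumption* 2.1. There are no constants $C$ and $\theta<1$ for which a randomized algorithm solves every verifiable line instance, with probability at least $2/3$, in time $O(s^CT^\theta)$.

Some assumption is needed, since (1.1) can be solved in polynomial time if $\mathrm P=\mathrm{NP}$. There are two reasons to believe this one.

First, it holds when $S$ and $V$ are black boxes, even for clean instances. Draw $v_1,\dots,v_T$ independently and uniformly. Let $V(t,\cdot)$ accept only $v_t$, and let $S(t,\cdot)$ map $v_t$ to $v_{t+1}$ and all other strings to zero. An algorithm that makes fewer than $T$ queries must guess an unrevealed string. For $2^k>T$, it succeeds with probability at most $T/(2^k-T)$.

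Second, a continuous verifiable delay function supplies explicit instances on which solutions of types (b) and (c) are infeasible to find, while type (a) takes time roughly proportional to $T$. Ephraim, Freitag, Komargodski, and Pass [8] construct such functions from the repeated squaring assumption and the soundness of the Fiat–Shamir transformation for constant-round proofs. Neither observation is used in our proofs.

For the rest of the paper, we fix $\delta>0$, an integer $m\ge3/\delta$, and the base $B:=4^m$. The notation $\operatorname{poly}(s)$ stands for a polynomial that may depend on $\delta$.

**2.2. Construction overview.** When the Hessian is bounded, a variable of range $R$ can carry a nonconvex feature of depth about $R^2$. We want each step of the line to cost about one unit of objective value, while the residual stays of order one until a solution has been found.

Write the time in base $B$. For the $j$th digit we provide $B-1$ *registers*, whose variables have range $R_j$. A register is either nearly zero, or it holds a verified state and earns a reward of order $R_j^2$. Its objective is built on a quadratic form that is negative only near rays representing verified states. Homogeneity removes the spurious KKT points that a penalty for invalid states would otherwise create.

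The full registers record the digits of the current time. A carry fills one register and empties all those at lower levels, so we take $R_{j+1}^2=64BR_j^2$. The factor $64$ is the only loss that accumulates across levels. Finally, a layer of weak *gates* reads the most recent state and steers the next empty register toward the ray of its successor.

**2.3. Encoding states as words.** A *word system* is a finite set $\Lambda$ of symbols, partitioned into groups, together with two relations. *Conflict* is symmetric and irreflexive, and holds between any two distinct symbols of the same group. *Exclusion* is directed. A *word* is a set that contains exactly one symbol from each group and no conflicting pair. For a word $w$, let $\operatorname{next}(w)$ be the set of symbols that no member of $w$ excludes.

There are $D$ distinguished groups $\{\langle j,0\rangle,\dots,\langle j,B-1\rangle\}$, for $j=1,\dots,D$. A word containing the symbols $\langle j,d_j\rangle$ has *time* $\sum_jd_jB^{j-1}$. A word $w$ of time $\tau$ is *terminal* if $\operatorname{next}(w)$ is not a word of time $\tau+1$. Two distinct words of the same time are *twins*.

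**LEMMA 2.2.** *From a verifiable line instance one can construct, in polynomial time, a word system with $B^D\le\operatorname{poly}(s)\,T$ and a word $w_0$ of time zero. A solution of the instance can be computed in polynomial time from any terminal word or pair of twins. If the instance is clean, then there are no twins and every terminal word has time $B^D-1$.*

*Proof.* Extend the line by setting $S(t,v):=v$ and $V(t,v):=V(T,v)$ for $t\ge T$. Solutions of the extended instance give solutions of the original one, and cleanness is preserved. After increasing $T$ by a factor of at most $B$, we may therefore assume that $T+1$ is a power of $B$. We also assume that circuit gates have at most two inputs.

The *record* of $(t,v)$ consists of $t$, $v$, and the values of all gates of $V$ on this input. Let $\Gamma$ be a circuit that maps $(t,v)$ to the record of $((t+1)\bmod(T+1),S(t,v))$. Order its $L$ gates topologically, and pad it so that $L+1$ is a power of $B$.

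A *configuration* is a bit string made up of a record, a phase $p\in\{0,\dots,L\}$, and $L$ work bits. It is *valid* if both of the following hold:

- The record is that of a pair with $V(t,v)=1$.
- The $i$th work bit is the value of the $i$th gate of $\Gamma$ on $(t,v)$ when $i\le p$, and is zero when $i>p$.

Its time is $(L+1)t+p$, and we define $D$ by $B^D=(L+1)(T+1)$.

If $p<L$, the next configuration is obtained by computing work bit $p+1$ and incrementing $p$. If $p=L$, it is obtained by copying the outputs of $\Gamma$ from the work bits to the record, and then clearing the phase and the work bits. A valid configuration is followed by a valid one whose time is larger by one, unless $p=L$ and $(t,v)$ gives a solution of type (a) or (b). Two distinct valid configurations of equal time give a solution of type (c).

Validity is a conjunction of polynomially many constraints, each involving at most the phase and three other bits. Each bit of the next configuration is likewise determined by the phase and at most three other bits. We call the following labeled sets of bit positions *windows*: the scope of each constraint, the set that determines each bit of the next configuration, each base-$B$ digit of the time, and each single bit. A window has $O(\log s+m)$ bits.

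For each window, create a group whose symbols are the assignments to its bits. In a constraint window, keep only the satisfying assignments. Two symbols conflict if they disagree on a bit. Words then correspond exactly to valid configurations.

Let $a'$ exclude $a$ if, for some $i$, the symbol $a'$ belongs to the window that determines the next value of bit $i$, and $a$ assigns the opposite value to bit $i$. Then $\operatorname{next}(w)$ consists of the symbols that agree with the next configuration. Taking $w_0$ to be the word for $t=p=0$ and $v=v_0$ completes the proof. ∎

**2.4. The formal statement of the program.** Let $N:=|\Lambda|\ge4$. For $\alpha\in\mathbb R$ and $y\in\mathbb R^\Lambda$, write $y(G):=\sum_{a\in G}y_a$ and define the quadratic form

$$Q(\alpha,y):=\sum_{\text{groups }G}\big(y(G)-\alpha\big)^2+\sum_{\{a,a'\}\text{ in conflict}}y_ay_{a'} .$$

*Registers.* A register is a pair $r=(j,i)$ with level $1\le j\le D$ and $1\le i\le B-1$. It has variables $\alpha_r$, $\beta_r$, and $y_{r,a}$ for $a\in\Lambda$. All of them lie in $[0,R_r]$, where $R_r:=R_j$ is defined in (2.1) below. For $0\le d\le B-1$, let

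$$\pi_{j,d}:=\sum_{i=1}^{d}\Big(1-\frac{\beta_{(j,i)}}{R_j}\Big)+\frac{\beta_{(j,d+1)}}{R_j},\qquad\text{with }\beta_{(j,B)}:=0 .$$

This nonnegative affine function tests whether the $j$th digit of the current time equals $d$. For $r=(j,i)$, define

$$P_{r,a}:=\begin{cases}\pi_{l,d}&\text{if } a=\langle l,d\rangle\text{ with } l>j,\\ 1&\text{if } a=\langle j,d\rangle\text{ with } d\ne i,\\ 1&\text{if } a=\langle l,d\rangle\text{ with } l<j\text{ and } d\ne0,\\ 0&\text{otherwise,}\end{cases}\qquad h_r:=\pi_{j,i}+\sum_{l<j}\pi_{l,0}.$$

We also use a dummy index $o$, which has no variables. We set $R_o:=1$ and $h_o:=\sum_{l=1}^D\pi_{l,0}$, and let $y_o$ be the indicator vector of $w_0$.

*Gates.* A gate is a tuple $\kappa=(r,a,r',a')$, where $r$ is a register, $r'$ is a register or $o$, and $a'$ excludes $a$. We say that it *acts on* $(r,a)$. It has a variable $z_\kappa\in[0,1]$ and the affine input

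$$I_\kappa:=h_{r'}+\tfrac12-y_{r',a'}/R_{r'} .$$

Let $Z_{r,a}$ be the sum of the variables of the gates that act on $(r,a)$.

*Constants.* Let $\nu$ be one more than the number of gates, and set

$$\begin{gathered}M:=64N^2,\qquad\eta:=2N+2,\qquad\gamma:=2M(\eta+1),\qquad W:=4\gamma^2\nu,\\ R_j:=2\nu W\,\big(8\sqrt B\big)^{j-1}.\end{gathered}\tag{2.1}$$

The program minimizes, over the box just described, the quadratic function

$$\begin{aligned}f:={}&\sum_r\Big[MQ(\alpha_r,y_r)-\alpha_r^2-\eta\alpha_r+\beta_r\big(\tfrac12R_r-\alpha_r\big)\Big]\\&+\sum_r\sum_{a\in\Lambda}\big(1+9R_rP_{r,a}+\gamma Z_{r,a}\big)y_{r,a}+W\sum_\kappa z_\kappa I_\kappa .\end{aligned}\tag{2.2}$$

The number of variables and the constant $R_1$ are at most $\operatorname{poly}(s)$. Since $64=B^{3/m}\le B^\delta$, Lemma 2.2 gives

$$R_D^2\le R_1^2\,(B^D)^{1+\delta}\le\operatorname{poly}(s)\,T^{1+\delta}. \tag{2.3}$$

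The ranges $R_j$ enter the Hessian only through the ratios $9R_j/R_l$ with $l>j$ and $W/R_j$, and these are at most one. Consequently,

$$\|\nabla^2f\|\le\operatorname{poly}(s)\qquad\text{and}\qquad\|\nabla f(0)\|\le\operatorname{poly}(s)\,R_D . \tag{2.4}$$

## 3. Analysis of the KKT points.

By (1.2), it suffices to study exact KKT points of linear perturbations of $f$. Throughout this section, we fix a vector $e$ with $\|e\|\le\frac12$ and a KKT point of $f(\cdot)+e^T(\cdot)$ on the box. Derivatives refer to the perturbed objective at that point, so the derivative along every feasible direction is nonnegative. We drop the subscript $r$ when discussing a single register.

The last sum in (2.2) contributes at most $\nu W/R_1=\frac12$ in absolute value to the derivative with respect to any $y_a$ or $\beta$. The derivatives with respect to $\alpha$ and $y_a$ therefore have the form

$$M\,\partial_\alpha Q-2\alpha-\lambda\qquad\text{and}\qquad M\,\partial_aQ+\ell_a,$$

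where

$$|\lambda-\eta-\beta|\le\tfrac12\qquad\text{and}\qquad0\le\ell_a-9RP_a-\gamma Z_a\le2 . \tag{3.1}$$

In particular, $\ell_a\ge0$. For a symbol $a$ in the group $G$,

$$\partial_aQ=2\big(y(G)-\alpha\big)+\sum_{a'\text{ in conflict with }a}y_{a'} . \tag{3.2}$$

We first show that $\alpha$ controls the other variables of its register.

**LEMMA 3.1.** *Every register satisfies $y(G)\le\alpha$ for all groups $G$. Moreover, $\beta=0$ if $\alpha\le R/4$, and $\beta=R$ if $\alpha=R$. In particular, $\beta\le4\alpha$.*

*Proof.* If $y(G)>\alpha$, then some $a\in G$ has $y_a>0$, and its derivative is positive by (3.2). This contradicts the KKT conditions.

Consider a register at level $j$. Its variable $\beta$ enters $P_{r,a}$ only when $r$ has a lower level and $a$ lies in the $j$th digit group. The coefficient is then $0$ or $\pm1/R_j$. By the first claim, these terms contribute at most

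$$\frac{9(B-1)}{R_j}\sum_{l<j}R_l^2\le\frac{9(B-1)}{64B-1}R_j\le\frac9{64}R_j$$

in absolute value to the derivative with respect to $\beta$. The gates and $e$ contribute at most $1\le R_j/16$. The derivative thus differs from $R/2-\alpha$ by less than $R/4$, and the remaining claims follow. ∎

Next, a register that is not very small holds a word.

**LEMMA 3.2.** *If $\alpha\ge\eta+1$, then the support of $y$ is a word $w$. For every $a\in w$, we have $y_a\ge\frac78\alpha$ and $P_a<1$.*

*Proof.* The direction $-(\alpha,y)$ is feasible, and $\lambda\le5\alpha$ by (3.1) and Lemma 3.1. Since $Q$ is a quadratic form, it follows that

$$2MQ(\alpha,y)+\sum_a\ell_ay_a\le2\alpha^2+\lambda\alpha\le7\alpha^2 . \tag{3.3}$$

Hence $Q\le\alpha^2/(16N^2)$. Every term of $Q$ is nonnegative, so each group satisfies $y(G)\ge(1-\frac1{4N})\alpha$.

In each group, select a symbol $a$ with the largest value $y_a$, so that $y_a\ge\alpha/(2N)$. It conflicts with the rest of its group, which gives $y_a(y(G)-y_a)\le Q$. Therefore $y(G)-y_a\le\alpha/(8N)$ and $y_a\ge(1-\frac3{8N})\alpha\ge\frac78\alpha$. The bound on $Q$ rules out a conflict between two selected symbols, so they form a word $w$. The entries of $y$ outside $w$ sum to at most $\alpha/8$.

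For $a\in w$, inequality (3.3) gives $\ell_a\le8\alpha$. Thus $9RP_a\le8R$, and $P_a<1$.

Finally, suppose that $y_{a'}>0$ for some $a'\notin w$, and let $a\in w$ be in the same group. Moving mass from $a'$ to $a$ is feasible, because $y_a+y_{a'}\le\alpha\le R$. By (3.2), the derivative in this direction is at most $M(\frac18\alpha-\frac78\alpha)+8\alpha<0$, a contradiction. ∎

Growth along the ray of an unpenalized word can be stopped only by the upper bound or by a gate.

**LEMMA 3.3.** *Suppose that $\alpha<R$, that the support of $y$ is contained in a word $w$, and that $P_a=0$ for all $a\in w$. Then $2\alpha+1\le\gamma\sum_{a\in w}Z_a$.*

*Proof.* Increase $\alpha$ and all $y_a$ with $a\in w$ at unit rate. This is feasible, since $y_a\le\alpha<R$. The group terms of $Q$ do not change. Its conflict terms remain zero, because every conflicting pair has a member outside $w$. By (3.1),

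$$0\le-2\alpha-\lambda+\sum_{a\in w}\ell_a\le-2\alpha-\eta+\tfrac12+2N+\gamma\sum_{a\in w}Z_a ,$$

and the result follows from $\eta=2N+2$. ∎

Call a register *full* if $\alpha=\beta=R$, and *empty* if $\alpha\le\gamma\nu$ and $\beta=0$. There are no intermediate states.

**LEMMA 3.4.** *Every register is full or empty. Consequently, all $\pi_{j,d}$, $P_{r,a}$, and $h_r$ are nonnegative integers.*

*Proof.* We argue downward from level $D$. If all registers at higher levels are full or empty, then the quantities $P_a$ of the register in question are integers. If $\alpha=R$, the register is full by Lemma 3.1. Otherwise, either $\alpha<\eta+1\le\gamma$, or Lemmas 3.2 and 3.3 apply and give $2\alpha+1\le\gamma\nu$. In both cases $\alpha\le\gamma\nu\le R/4$, and so $\beta=0$. ∎

We can now read a solution from the KKT point.

**THEOREM 3.5.** *If $\|e\|\le\frac12$, then a terminal word or a pair of twins can be computed in polynomial time from any KKT point of $f(\cdot)+e^T(\cdot)$.*

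*Proof.* Let $d_j$ be the largest $d\in\{0,\dots,B-1\}$ such that the registers $(j,1),\dots,(j,d)$ are all full. Then $\pi_{j,d}=0$ if and only if $d=d_j$. Define

$$\tau:=\sum_{l=1}^Dd_lB^{l-1}\qquad\text{and}\qquad\tau_{(j,i)}:=iB^{j-1}+\sum_{l>j}d_lB^{l-1}.$$

A word satisfies $P_{r,a}=0$ for all of its symbols if and only if its time is $\tau_r$. By Lemmas 3.2 and 3.4,

$$\alpha_r\ge\eta+1\quad\Longrightarrow\quad\text{the support of } y_r\text{ is a word of time }\tau_r . \tag{3.4}$$

Exactly one index $r'$ satisfies $h_{r'}=0$, and we call it the *head*. If $\tau=0$, the head is $o$. Otherwise it is the full register $(j,d_j)$, where $j$ is the lowest level with $d_j\ne0$. In either case, the support of its vector $y_{r'}$ is a word $w$ of time $\tau$. By Lemma 3.2, every gate $\kappa=(r,a,r',a')$ satisfies

$$I_\kappa\in\big[-\tfrac12,-\tfrac38\big]\ \text{ if } r'\text{ is the head and } a'\in w,\qquad I_\kappa\ge\tfrac12\ \text{ otherwise.} \tag{3.5}$$

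If $w$ is terminal, we are done. Otherwise $w':=\operatorname{next}(w)$ is a word of time $\tau+1<B^D$. Let $j$ be the lowest level with $d_j<B-1$, and put $r:=(j,d_j+1)$. This register is empty, and $\tau_r=\tau+1$.

For a gate acting on $(r,a)$, the derivative with respect to $z_\kappa$ differs from $WI_\kappa$ by at most

$$\gamma y_{r,a}+\tfrac12\le\gamma^2\nu+\tfrac12<\tfrac38W .$$

Hence $z_\kappa=1$ in the first case of (3.5), and $z_\kappa=0$ in the second. It follows that $Z_{r,a}=0$ for $a\in w'$ and $Z_{r,a}\ge1$ for $a\notin w'$.

If the support of $y_r$ were contained in $w'$, Lemma 3.3 would give $2\alpha_r+1\le0$. Thus $y_{r,a}>0$ for some $a\notin w'$. The derivative with respect to this variable is nonpositive, and by (3.1) and (3.2) it is at least $\gamma-2M\alpha_r$. Therefore $\alpha_r\ge\gamma/(2M)=\eta+1$. By (3.4), the support of $y_r$ is a word of time $\tau+1$. It contains $a$, so it and $w'$ are twins. ∎

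For clean instances, the program has a single, nondegenerate KKT point.

**THEOREM 3.6.** *If the line instance is clean, then $f$ has exactly one KKT point, and strict complementarity holds there.*

*Proof.* A KKT point exists by compactness. Take any such point, with $e=0$. By Lemma 2.2 and the proof of Theorem 3.5, we have $\tau=B^D-1$. Hence every register is full, and the support of $y_r$ is the unique word of time $\tau_r$.

A gate acting on $(r,a)$ with $y_{r,a}>0$ has derivative at least $\frac78\gamma R_1-\frac12W>0$. Every other gate has derivative $WI_\kappa$, which is nonzero and has a sign determined by the supports through (3.5). Thus all gate variables are determined and have nonzero derivatives.

Now fix a register with word $w$. The numbers $\ell_a$ depend only on the gate variables and the variables $\beta_r$, so they are determined. For $a\in w$ we have $P_a=Z_a=0$, and hence $\ell_a\in[\frac12,1]$. The derivative $2M(y_a-R)+\ell_a$ is nonpositive because $y_a>0$. Thus $y_a<R$, the derivative vanishes, and $y_a=R-\ell_a/(2M)$. This proves uniqueness.

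The remaining derivatives are also nonzero. The one for $\beta$ is less than $-R/4$, by the proof of Lemma 3.1. The one for $y_a$ with $a\notin w$ is at least $M(\frac78-\frac14)R$, by (3.2). The one for $\alpha$ is $\sum_{a\in w}\ell_a-2R-\lambda<0$. ∎

## 4. Complexity bounds.

We first rescale the program. By (2.4), there is an integer $\omega\le\operatorname{poly}(s)$ such that

$$q(x):=\frac{f(R_Dx)}{\omega R_D^2}=c^Tx+\tfrac12x^THx\quad\text{satisfies}\quad\|H\|\le\tfrac14,\quad\|c\|\le\tfrac12 . \tag{4.1}$$

Its feasible set is a box $[0,u]\subset\mathbb R^{n_0}$ with $0<u_i\le1$ and $n_0\le\operatorname{poly}(s)$. In the constructions below, $g$, $\Pi$, and $\rho$ refer to this program. Put $\epsilon_0:=1/(2\omega R_D)$. Then (2.3) gives

$$\epsilon_0^{-2}\le\operatorname{poly}(s)\,T^{1+\delta}. \tag{4.2}$$

By (1.2), Theorem 3.5, and Lemma 2.2,

$$\text{any } x\in\mathbb R^{n_0}\text{ with }\|(I-H)\rho(x)\|\le\epsilon_0\text{ yields a solution of the line instance.} \tag{4.3}$$

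Algorithms return points in binary fixed-point notation. The residuals and gradients below are Lipschitz continuous, so after halving the tolerance only $\operatorname{poly}(s)$ digits need to be read. Decoding therefore takes time $\operatorname{poly}(s)$.

**4.1. Problems with bounds.** Some sides of $[0,u]$ are very short. To pass to a cube, we lift the forward–backward envelope [22] with slack variables. Let $\chi(x):=x-g(x)$ and

$$F(x,\xi,\xi'):=q(x)-\tfrac12\|g(x)\|_2^2+\tfrac12\|\chi(x)-\xi\|_2^2+\tfrac12\|\chi(x)+\xi'-u\|_2^2 ,$$

where $x\in[-2,2]^{n_0}$ and $\xi,\xi'\in[0,4]^{n_0}$.

**LEMMA 4.1.** *If $(x,\xi,\xi')$ is an $\epsilon$-KKT point of $F$, then $\|(I-H)\rho(x)\|\le6\epsilon$. If $q$ has a unique KKT point and it is strictly complementary, then the same holds for $F$.*

*Proof.* On the domain, $\|\chi\|\le3$, and

$$\nabla_\xi F=\xi-\chi,\qquad\nabla_{\xi'}F=\xi'+\chi-u,\qquad\nabla_xF=(I-H)(x+\chi-\xi+\xi'-u).$$

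The residuals for the slack variables are $\xi-[\chi]^+$ and $\xi'-[u-\chi]^+$. Since $\chi-[\chi]^++[u-\chi]^+-u=-\Pi(\chi)$, we obtain

$$\|\nabla_xF-(I-H)\rho\|\le\tfrac52\epsilon .$$

Choose $i$ with $|\rho_i|=\|\rho\|$. Then $\operatorname{sign}(\rho_i)[\nabla_xF]_i\ge\frac34\|\rho\|-\frac52\epsilon$. Because $x_i-\rho_i\in[0,1]$, the variable $x_i$ can move a distance $\|\rho\|$ in the direction $-\operatorname{sign}(\rho_i)$. The residual for $x_i$ is therefore at least $\frac34\|\rho\|-\frac52\epsilon$ in absolute value. Hence $\|\rho\|\le\frac{14}3\epsilon$, which proves the first claim.

Taking $\epsilon=0$ shows that at a KKT point of $F$, the vector $x$ is a KKT point of $q$, with $\xi=[\chi]^+$ and $\xi'=[u-\chi]^+$. This gives uniqueness. Only the lower bounds on the slack variables can be active there, and their multipliers are $-\chi_i$ and $\chi_i-u_i$. Strict complementarity for $q$ means that $\chi_i\notin\{0,u_i\}$, so these multipliers are nonzero. ∎

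This gives our main reduction, which does not use Assumption 2.1.

**THEOREM 4.2.** *For every $\delta>0$, there is a polynomial-time algorithm that maps a verifiable line instance of size $s$ and length $T$ to an instance of (1.1) and a rational $\epsilon>0$, with the following properties.*

(i) *We have $n\le\operatorname{poly}(s)$ and $\epsilon^{-2}\le\operatorname{poly}(s)\,T^{1+\delta}$.*

(ii) *A solution of the line instance can be computed in polynomial time from any $\epsilon$-KKT point.*

(iii) *If the line instance is clean, then (1.1) has exactly one KKT point. It is the global minimizer, the active constraint gradients are linearly independent, strict complementarity holds, and the reduced Hessian is positive definite.*

*Proof.* Map the domain of $F$ onto the unit cube by a translation and a division by $4$, and divide $F$ by $128$. We have $\|\nabla^2F\|\le6$, and $\|\nabla F\|\le8$ at the lower corner of the domain. Up to an additive constant, the result is therefore an instance of (1.1).

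Multiplying a gradient by $\lambda\in(0,1]$ reduces each component of the residual by at most the factor $\lambda$. Hence the new residual is at least $1/32$ of the old one in norm. With $\epsilon:=\epsilon_0/192$, parts (i) and (ii) follow from (4.2), (4.3), and Lemma 4.1.

In part (iii), uniqueness and strict complementarity follow from Theorem 3.6 and Lemma 4.1. Linear independence is automatic on a cube. The unique KKT point is the unique global minimizer, so its reduced Hessian is positive semidefinite. A null vector of that matrix would give a segment of minimizers, so it is positive definite. ∎

We may now state the lower bounds. Here $\mathcal L$ is the encoding length of the input, including the tolerances. Algorithms may be randomized, with success probability at least $2/3$.

**THEOREM 4.3.** *Let Assumption 2.1 hold, and let $C$ be any constant.*

(i) *If $\theta<2$, then no algorithm finds an $\epsilon$-KKT point of every instance of (1.1) in time $O(\mathcal L^C\epsilon^{-\theta})$. The same is true for the test (1.3).*

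(ii) *If $b>0$ is rational and $\theta<\min\{2,b\}$, then no algorithm finds an $(\epsilon,\epsilon^b)$-KKT point of every instance of (1.1) in time $O(\mathcal L^C\epsilon^{-\theta})$.*

*If Assumption 2.1 holds already for clean instances, then both statements remain true for algorithms that need to succeed only on problems with the properties in Theorem 4.2(iii).*

*Proof.* We may assume that $\theta>0$. By Theorem 4.2, an algorithm as in (i) solves every line instance in time $\operatorname{poly}(s)\,T^{(1+\delta)\theta/2}$. For small $\delta$, the exponent is less than one, contrary to Assumption 2.1. Lemma 1.1 extends this to the test (1.3).

By the same lemma, an $(\epsilon,\epsilon^b)$-KKT point with $\epsilon\le1$ has residual at most $2\epsilon^{\min\{1,b/2\}}$. An algorithm as in (ii) would thus give one as in (i), with exponent $2\theta/\min\{2,b\}<2$. The last statement follows from Theorem 4.2(iii). ∎

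Lemma 1.2 attains all of these exponents as iteration counts. The case $b=1$ shows that the exponent in Ye's bound cannot be lowered. For $b\ge2$, the predictor alone has the optimal exponent.

Call a method *tractable* if its initialization and each of its iterations on (1.1) take time polynomial in $\mathcal L$. This allows polynomially many linear programs, convex quadratic programs, and equality constrained trust-region subproblems per iteration, solved to polynomially many bits. In particular, it allows the steering, predictor, and accelerator subproblems of [12]. Multiplying the number of iterations by their cost gives the answer to our opening question.

**COROLLARY 4.4.** *Under Assumption 2.1, no tractable method satisfies (1.3) on every instance of (1.1) within $O(n^C\epsilon^{-\theta})$ iterations, for any constants $C$ and $\theta<2$.*

**4.2. Problems without constraints.** Smoothing the same program gives lower bounds for every order of smoothness. Fix an integer $p\ge1$. Let $\sigma\in C^{p+1}(\mathbb R)$ equal $\frac12([t]^+)^2$ for $|t|\ge1$, and let it be the corresponding Hermite interpolating polynomial on $[-1,1]$. Let $\mathcal F_p$ consist of the functions

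$$\varphi(x)=\text{(a quadratic in } x)+\sum_i\mu_i\,\sigma(a_i^Tx+b_i),$$

given by their rational coefficients, for which $\nabla^p\varphi$ is $1$-Lipschitz in the Euclidean norm and $\varphi(0)-\inf\varphi\le1$.

**THEOREM 4.5.** *Let Assumption 2.1 hold, let $\theta<(p+1)/p$, and let $C$ be any constant. No algorithm finds a point with $\|\nabla\varphi(x)\|_2\le\epsilon$ for every $\varphi\in\mathcal F_p$ in time $O(\mathcal L^C\epsilon^{-\theta})$.*

*Proof.* For the program (4.1), define

$$\begin{aligned}\varphi_0(x)&:=q(x)-\tfrac12\|g(x)\|_2^2+\tfrac12\big\|[-\chi(x)]^+\big\|_2^2+\tfrac12\big\|[\chi(x)-u]^+\big\|_2^2\\&\phantom{:}=\min_{0\le x'\le u}\ \big\{q(x)+g(x)^T(x'-x)+\tfrac12\|x'-x\|_2^2\big\}.\end{aligned}$$

The first formula gives $\nabla\varphi_0=(I-H)\rho$. The second gives $\varphi_0\ge\min_{[0,u]}q$ and $\varphi_0(0)\le q(0)$, so $\varphi_0(0)-\inf\varphi_0\le n_0$.

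Let the integer $C_p\ge1$ bound the absolute values of $\sigma(t)-\frac12([t]^+)^2$, its first derivative, and $\sigma^{(p+1)}(t)$. Put $\zeta:=\epsilon_0/(4C_p)$. Form $\varphi_\zeta$ from $\varphi_0$ by replacing each of the $2n_0$ terms $\frac12([t]^+)^2$ with $\zeta^2\sigma(t/\zeta)$. Then

$$|\varphi_\zeta-\varphi_0|\le2n_0C_p\zeta^2\qquad\text{and}\qquad\|\nabla\varphi_\zeta-\nabla\varphi_0\|\le3C_p\zeta .$$

By (4.3), any point with $\|\nabla\varphi_\zeta\|\le\zeta$ yields a solution of the line instance.

The rows of $I-H$ have Euclidean norm at most $\frac54$. Hence there is an integer $K=O(n_0)$, with a constant depending only on $p$, such that $\nabla^p\varphi_\zeta$ is $K\zeta^{1-p}$-Lipschitz and $\varphi_\zeta(0)-\inf\varphi_\zeta\le K$. Let $\lambda$ be the largest integer power of two not exceeding $\zeta^{(p-1)/(p+1)}$, and set

$$\varphi(x):=\varphi_\zeta(\lambda x)/K\qquad\text{and}\qquad\epsilon:=\lambda\zeta/K .$$

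Then $\varphi\in\mathcal F_p$, and $\|\nabla\varphi(x)\|_2\le\epsilon$ implies $\|\nabla\varphi_\zeta(\lambda x)\|\le\zeta$. Moreover, $\epsilon\ge\zeta^{2p/(p+1)}/(2K)$, so (4.2) gives

$$\epsilon^{-(p+1)/p}\le4K^2\zeta^{-2}\le\operatorname{poly}(s)\,T^{1+\delta}.$$

For small $\delta$, an algorithm with $\theta<(p+1)/p$ would contradict Assumption 2.1. ∎

For $p=1$ and $p=2$, these exponents are attained by gradient descent and by cubic regularization [20], respectively. They are the exponents of [5]. Here, conditionally, they also bind algorithms that see a formula for the objective and spend any polynomial in the dimension.

## 5. Conclusions and discussion.

We have reduced the verifiable line problem to bound constrained quadratic programming with an arbitrarily small loss in the exponent. Under Assumption 2.1, this determines what tractable use of second derivatives can achieve in the worst case. It lowers the exponent from $2$ to exactly $3/2$ for unconstrained problems with Lipschitz Hessians. It does not lower the exponent once bounds are present and the KKT residual is the termination test. This gives a precise, conditional sense in which the global benefit of the accelerator step in [12] cannot be proved.

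The result also explains the two compromises in the literature. Under the same assumption, a tractable method that stops after $O(n^C\epsilon^{-3/2})$ iterations cannot guarantee a residual of order $\epsilon^b$ with $b>3/4$. Nor can it guarantee an $(\epsilon,\epsilon^b)$-KKT point with $b>3/2$. A method with the better iteration count must therefore relax its termination test or use subproblems that take more than polynomial time.

The lower bounds are conditional, and they concern only the worst-case exponent of $1/\epsilon$. They leave room for accelerator steps to improve the other factors, the local rate, and the behavior on typical problems. It remains open whether Assumption 2.1 can be replaced by the corresponding assumption for a CLS-complete line problem, in which several lines may coexist. Our proof of Theorem 3.5 relies on the fact that two verified states of the same time already count as a solution.
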